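# Identifying One Edge of the Best Matching: a Near-Maximal Computational-Statistical Gap in Gaussian Semi-bandits Unless NP = RP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Gaussian combinatorial semi-bandits with $K$ arms in which the learner must identify, with error probability $\delta$, a prescribed part of the best action. Assume NP ≠ RP and fix $\epsilon>0$. Consider deciding whether one given edge belongs to the best perfect matching of a planar bipartite graph. Every polynomial-time algorithm needs $\Omega(K^{-\epsilon}(K^2+K\ln\delta^{-1}))$ rounds on some instances that an unrestricted algorithm solves in $K^{\epsilon}\ln\delta^{-1}$ rounds. This holds from $\delta=0.1$ down to $\delta=2^{-\mathrm{poly}(K)}$. The separation is the largest possible up to $K^{O(\epsilon)}$.

For perfect matchings on minor-closed graph classes, we obtain a dichotomy. If the class contains all planar graphs, the gap is near-maximal as above. Otherwise, a polynomial-time algorithm attains the instance-specific lower bound up to a factor $1+\epsilon$ and a polynomial additive term. The same positive result holds for $m$-sets and for spanning trees of arbitrary graphs.

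## 1 Computational-statistical gap in partial identification

### 1.1 Problem: identifying part of the best action with fixed confidence

**Input.** There are $K\ge2$ arms with reward distributions $\mathcal N(\mu_k,1)$, an action set $\mathcal X\subseteq\{0,1\}^K$, and a target set $S\subseteq[K]$. The vector $\mu$ is unknown.

**Rule.** In each round, the learner picks $x\in\mathcal X$ and receives an independent sample of each arm in $x$. It stops at a round $\tau$ of its choice.

**Goal.** Output $a(\mu)=i^\star(\mu)|_S$, where $i^\star(\mu)=\arg\max_{x\in\mathcal X}\langle x,\mu\rangle$.

**Assumptions.** The best action is unique, and linear functions can be maximized over $\mathcal X$ in polynomial time. At least two answers are possible, and $\delta\le0.1$. Arms that belong to no action are ignored.

The case $S=[K]$ is best arm identification (BAI). The case $S=\{e\}$ asks for one bit, such as whether a given worker gets a given job in the best assignment.

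An algorithm is *$\delta$-PAC* if, on every instance, it stops almost surely and errs with probability at most $\delta$. Let $\Delta_{\min}$ be the gap between the two best actions. We ask for two further properties.

- *Efficient:* the expected running time is polynomial in $K$, $\ln\delta^{-1}$, $\|\mu\|_\infty$ and $\Delta_{\min}^{-1}$.
- *Statistically optimal:* $\mathbb E_\mu[\tau]$ matches the lower bound below, in the sense of (2).

Tzeng, Wang, Proutiere and Lu [TWPL23] study these properties for BAI. They end by asking whether the two can be reconciled for other tasks.

**(Question)** Can they be reconciled when only part of the best action is wanted?

### 1.2 The lower bound problem

For each possible answer $a$, let $h_a(\lambda)=\max\{\langle x,\lambda\rangle:x\in\mathcal X,\ x|_S=a\}$. Define

$$\Delta(\mu)=\max_a\min_{b\ne a}\big(h_a(\mu)-h_b(\mu)\big),\qquad \mathrm{Alt}(a)=\{\lambda:h_b(\lambda)\ge h_a(\lambda)\text{ for some }b\ne a\}.$$

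The answer $a(\mu)$ is well defined whenever $\Delta=\Delta(\mu)>0$, and $\Delta\ge\Delta_{\min}$. For an allocation $\omega\in\Sigma=\mathrm{conv}(\mathcal X)$, write $\|v\|_\omega^2=\sum_k\omega_kv_k^2$ and

$$d_\omega(\mu)=\inf_{\lambda\in\mathrm{Alt}(a(\mu))}\|\lambda-\mu\|_\omega,\qquad d^\star(\mu)=\sup_{\omega\in\Sigma}d_\omega(\mu).$$

A minimizer $\lambda$ is called a *most confusing parameter* (MCP). The change-of-measure argument of [GK16] shows that every $\delta$-PAC algorithm satisfies

$$\mathbb E_\mu[\tau]\ge T^\star(\mu)\,\mathrm{kl}(\delta,1-\delta),\qquad T^\star(\mu)=2/d^\star(\mu)^2.\tag{1}$$

We say that *the gap closes* if, for each $\epsilon\in(0,1)$, an efficient $\delta$-PAC algorithm achieves

$$\mathbb E_\mu[\tau]\le(1+\epsilon)T^\star(\mu)\ln\delta^{-1}+\mathrm{poly}(K,\|\mu\|_\infty,\Delta^{-1},\epsilon^{-1}).\tag{2}$$

In BAI, an alternative parameter only has to make one action catch up with $i^\star(\mu)$. Here it must make one action catch up with *every* action that gives the current answer. This difference is the source of our hardness result.

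### 1.3 Prior work

- **General identification problems.** Asymptotically optimal algorithms are known given an MCP oracle [DKM19], or given a decomposition of the alternatives into convex pieces [WTP21]. These results do not provide polynomial running time for our problem.
- **Combinatorial BAI.** `CombGame` [JMKK21] requires an MCP oracle. `P-FWS` [TWPL23] is designed to use only linear maximization. With single-arm pulls, [CGL+17] obtain the optimal leading term up to a constant in polynomial time for trees, paths and bipartite matchings. Oracle-based guarantees in terms of Gaussian width appear in [KJKJ20, WKJ21]. These running-time results concern $S=[K]$.
- **Uncertain weights.** The closest computational results ask whether an element can be optimal when weights lie in given intervals. This is NP-complete for critical paths [CZ02] and polynomial for spanning trees [YKP01]. See also partial inverse optimization [Yan01]. Gaussian alternatives are not confined to intervals, so we need a reduction that tolerates arbitrary weights on the uncertain edges.

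We do not use the MCP routine of [TWPL23]. Its analysis applies a perturbed-leader regret bound to losses chosen after the random action is seen, a step we could not verify. The BAI statement that we use for comparison is proved independently below.

### 1.4 Our results

| Action set | Target | Result |
|---|---|---|
| Perfect matchings of planar bipartite graphs of maximum degree 3 | one edge | near-maximal gap, unless NP = RP |
| Perfect matchings of graphs of bounded treewidth | any $S$ | gap closes |
| $m$-sets, spanning trees | any $S$ | gap closes |
| Perfect matchings of bipartite graphs (for comparison) | $S=[K]$ | gap closes |

The first row is the main result (Theorem 1). The other rows follow from Theorems 2 and 3. Corollary 1 states the resulting dichotomy.

To see why the gap is near-maximal, take $\Delta$ of order one. Every instance needs $\Omega(\ln\delta^{-1})$ rounds. A fixed sampling schedule solves every instance in $\tilde O(K^2+K\ln\delta^{-1})$ rounds (Section 2). Up to factors $K^\epsilon$, our instances lie at the bottom of this range for unrestricted algorithms and at the top for efficient ones.

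**Model of computation.** Algorithms are randomized Turing machines that read the binary digits of rewards on demand. Gaussian rewards can be simulated for such a machine with polynomial overhead and $o(1)$ total variation error. In our algorithms, rounding means and thresholds to polynomially many bits is left implicit.

## 2 Our baseline: a worst-case guarantee from linear maximization

Let $\mathcal X_0$ be a set of at most $K$ actions covering all arms, and let $\omega^0$ be its average. Both $\mathcal X_0$ and $\Delta(\mu)$ can be computed with $O(K)$ linear maximizations, by forcing one coordinate at a time with a large weight.

**Lemma 1.** The function $\Delta$ is 1-Lipschitz for $\|\cdot\|_1$. If $\Delta=\Delta(\mu)>0$, then every $\lambda\in\mathrm{Alt}(a(\mu))$ satisfies $\|\lambda-\mu\|_1\ge\Delta$, and $\Delta/K\le d^\star(\mu)\le\Delta$.

*Proof.* Each $h_a-h_b$ is 1-Lipschitz for $\|\cdot\|_1$, which gives the first two claims. Since $\omega^0_k\ge1/K$, Cauchy–Schwarz gives $\|v\|_1\le K\|v\|_{\omega^0}$. Hence $d^\star\ge\Delta/K$.

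For the upper bound, take the best action with a wrong answer. It disagrees with $a(\mu)$ on some arm of $S$. Moving that arm's mean by $\Delta$ in the action's favor gives a point of $\mathrm{Alt}(a(\mu))$. ∎

**Proposition 1 (Baseline).** Under the assumptions of Section 1.1, an efficient $\delta$-PAC algorithm with a non-adaptive sampling rule achieves

$$\mathbb E_\mu[\tau]=O\!\left(K+\frac{K\ln K}{\Delta^2}\Big(K+\ln\delta^{-1}+\ln\ln(3+\Delta^{-1})\Big)\right).$$

*Proof.* Start with the list $\mathcal X_0$, and let $n_k$ count the listed actions containing $k$. Repeat $K$ times: append an action maximizing $\sum_kx_k/n_k$, and update the counts. The successive maxima are nonincreasing. Their sum is at most $K(1+\ln K)$, because each arm contributes at most a harmonic sum. The final list therefore has at most $2K$ actions and satisfies $\sum_kx_k/n_k\le1+\ln K$ for all $x\in\mathcal X$.

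At stage $j\ge1$, play the list $2^j$ times and form the empirical mean $\hat\mu$. Each $\langle x,\hat\mu-\mu\rangle$ is a centered Gaussian with variance at most $2^{-j}(1+\ln K)$. Output $a(\hat\mu)$ if $\Delta(\hat\mu)>2r_j$, where

$$r_j^2=2^{1-j}(1+\ln K)\ln(2^{K+2}j^2/\delta).$$

By a union bound over actions, stage $j$ errs with probability at most $\delta/(2j^2)$.

Let $j_0$ be the first stage with $r_j<\Delta/4$. A stage $j\ge j_0$ stops unless some action's value is misestimated by more than $\Delta/4$. The same union bound shows that this has probability at most $2^{-2^{j-j_0}}$. Thus $\mathbb E_\mu[\tau]=O(K2^{j_0})$, which is the stated bound. ∎

## 3 Our reduction: a near-maximal gap for planar matchings

### 3.1 A structural observation about irrelevant edges

A learner that wants one bit can ignore the arms whose means never affect that bit. We show that recognizing such arms is intractable.

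**Lemma 2 (Skeleton).** There is an NP-complete family of formulas with the following property. From a formula $\varphi$, one can build in polynomial time a planar bipartite graph $G_0$ of maximum degree 3, a set of *soft* edges, and a non-soft edge $e$, such that:

- **(P1)** Some perfect matching contains $e$, and some perfect matching omits it.
- **(P2)** If $\varphi$ is unsatisfiable, every perfect matching omitting $e$ has the same soft edges as some perfect matching containing $e$.
- **(P3)** If $\varphi$ is satisfiable, there is a perfect matching $x^\circ$ omitting $e$ such that every perfect matching containing $e$ misses a soft edge of $x^\circ$.

*Proof.* We start from planar monotone rectilinear 3-SAT, which is NP-complete [dBK12]. The input includes a crossing-free drawing of the following form. Variables are disjoint segments on a horizontal axis. Each clause is a horizontal segment joined to its variables by vertical *legs*. Clauses above the axis have only positive literals, and clauses below have only negative literals.

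After eliminating pure literals, we may assume that each variable has legs on both sides. If this empties the formula, we replace it by a fixed satisfiable formula with that property.

**(Step 1) From formulas to selections.** Draw a horizontal *row* along the axis and at each height occupied by a clause. The rows contain three kinds of *boxes*, each with some *slots*.

- A variable is a box with one upper slot and one lower slot.
- A point where a leg crosses an intermediate row is a box with one upper slot and one lower slot.
- A clause is a box with one slot per leg, on the side facing the axis.

Each piece of a leg between consecutive rows is a *link* joining the slots at its ends. A *selection* chooses one slot from every box so that no two chosen slots are linked.

A selection exists if and only if $\varphi$ is satisfiable. Interpret a variable as true when it chooses its lower slot. If a clause chooses a leg, every intermediate box on that leg must choose its slot facing the axis. The variable must then choose the slot opposite to the leg, so it satisfies the clause.

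Conversely, take a satisfying assignment and let each clause choose a satisfied leg. Intermediate boxes choose the slot facing the axis on chosen legs, and the other slot on the remaining legs. This is a selection.

**(Step 2) A planar network.** Number the rows $1,\dots,R$. Corridor $j\in\{0,\dots,R\}$ is the strip between rows $j$ and $j+1$, with corridors $0$ and $R$ on the outside. Each row borders one even corridor and one odd corridor.

In each corridor, draw a horizontal path, its *road*, with one edge for each link in left-to-right order. If there are no links, the road is a single vertex. The links of a slot are consecutive, so they form a *stretch* of the road. Every road edge lies in exactly two stretches, those of the two slots that its link joins.

Consider a box and one of its two corridors. Suppose $r\ge0$ of its slots face that corridor. Let $c_0,\dots,c_r$ be the road vertices delimiting their stretches. If $r=0$, let $c_0$ separate the stretches of the boxes on its left from those on its right.

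Add a directed *side path* $w_0\to\cdots\to w_r$ along the road, and identify its $i$-th arc with the $i$-th slot. In an even corridor, set $w_0=c_0$. In an odd corridor, set $w_r=c_r$. Every other $w_i$ is a new vertex, joined to $c_i$ by a *rung*.

For each box, add a *bridge* arc from the last vertex of its even side path to the first vertex of its odd side path. The picture shows a general box, with dotted rungs.

```
 s ->  == c0 ======== c1 ======== c2 ==          even road
           \          :           :
            '-slot--> w1 --slot-> w2
                                  |
          .--------- bridge ------'
          v
          w0' --------slot--------.
          :                       v
       == c0' =================== c1' ==  -> t   odd road
```

Add a vertex $s$ with an arc to the left end of every even road. Add a vertex $t$ with an arc from the right end of every odd road. Finally, add the arc $ts$, and replace each road edge and each rung by two opposite arcs.

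This network is planar. The boxes of a row occur in the same order along its two roads. We place $s$ on the far left, $t$ on the far right, and the arc $ts$ above everything else.

**(Step 3) Circulations.** Consider circulations $f$ with values in $\{0,1\}$. The *pattern* of $f$ is its restriction to the rung arcs. Each box has a *tour* that uses no rung. It goes from $s$ along the even road, through the box's two side paths and bridge, along the odd road to $t$, and back to $s$. The zero circulation has $f_{ts}=0$, and any tour gives a circulation with $f_{ts}=1$.

Suppose $\varphi$ is unsatisfiable and $f_{ts}=0$. Let $A$ consist of $s$, the even roads and the even side paths. Only $ts$ enters $A$, and only bridges leave it. So $f$ vanishes on all bridges. It also vanishes on all arcs at $s$ and $t$. Hence it restricts to a circulation in each corridor.

Take a link joining slots $\sigma$ and $\sigma'$. Its road edge and the arcs $\sigma,\sigma'$ form a left-right cut of the corridor. The net rightward flow on the road edge is therefore $-f_\sigma-f_{\sigma'}$. This is at least $-1$, so linked slots cannot both carry flow. It is also at most $0$, so it can be increased by one.

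Since no selection exists, some box has no flow on any slot. Pushing one unit along its tour gives a circulation with the same pattern and $f_{ts}=1$.

Now suppose $\varphi$ is satisfiable, and fix a selection. For each chosen slot $w_{i-1}\to w_i$, send one unit around the cycle that follows this arc to $w_i$ and then goes to $c_i$, back along the road to $c_{i-1}$, and on to $w_{i-1}$. These cycles are arc-disjoint. They form a circulation $f^\circ$ with $f^\circ_{ts}=0$.

Assume that $f$ has the same pattern and $f_{ts}=1$. Then $f-f^\circ$ vanishes on the rungs and equals $1$ on some bridge. By conservation at the new vertices $w_i$, it equals $1$ on every slot of that box. This is impossible on the chosen slot, where $f^\circ=1$.

**(Step 4) From circulations to matchings.** We use the standard correspondence between disjoint paths and matchings. Consider a network vertex of degree $D$ and out-degree $r$; in our network $r\ge1$.

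Take an $r\times D$ grid directed rightward and downward. Replace each grid node $g$ by an edge $g^-g^+$, and each grid arc $gh$ by an edge $g^+h^-$. In each grid row, attach a new source vertex to the leftmost $g^-$. Call the $D$ vertices $g^+$ of the bottom row *ports*. Only ports will have edges leaving this gadget.

Counting the two sides of the gadget shows that a perfect matching matches exactly $r$ ports outside. Conversely, any ports $j_1<\dots<j_r$ can be the ones matched outside. Route the $i$-th source from the bottom rightward to column $j_i$, and then downward. These paths are vertex-disjoint. Match along them, and use $g^-g^+$ at all other nodes.

Replace every network vertex by its gadget, assigning ports to incident arcs in their cyclic order. Replace every arc by a new vertex with two edges: a *head edge* to its port at the head, and a *tail edge* to its port at the tail. The resulting graph $G_0$ is planar and bipartite, with maximum degree 3.

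Read a used head edge as flow $1$, and a used tail edge as flow $0$. A gadget then has $\text{inflow}+r-\text{outflow}$ ports matched outside. So the perfect matchings of $G_0$ map onto exactly the circulations.

Let $e$ be the head edge of $ts$. Declare both edges of every rung arc soft. Step 3 now gives (P1)–(P3). ∎

### 3.2 Making the soft edges expensive to measure

Fix a rational $\epsilon\in(0,1)$. Let $N$ be the number of edges of $G_0$, and set $M=N^{\lceil5/\epsilon\rceil}$. Replace each soft edge $uv$ by a *chain*. It consists of a path

$$u=u_0,\ v_0,\ u_1,\ v_1,\ \dots,\ u_{M+1},\ v_{M+1}=v$$

and a three-edge detour $u_i,p_i,q_i,v_i$ for each $1\le i\le M$. The resulting graph $G$ is planar and bipartite, with maximum degree 3. Its number of edges satisfies

$$M\le K\le8NM,\qquad N\le K^{\epsilon/5}.\tag{3}$$

In a perfect matching, each chain is in one of two states.

- *Off:* it uses all edges $v_iu_{i+1}$ and $p_iq_i$. This corresponds to omitting $uv$.
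- *On:* it uses $u_0v_0$ and $u_{M+1}v_{M+1}$. For each $1\le i\le M$, it uses either $\{u_iv_i,p_iq_i\}$ or $\{u_ip_i,q_iv_i\}$. This corresponds to using $uv$.

We draw the means from moment-matching priors, a method from functional estimation [LNS99, CL11] recently applied to linear bandits in [Mei26]. Let $L=\lceil7/\epsilon\rceil$ and $J\sim\mathrm{Binomial}(L+1,1/2)$. Let $\nu_0$ and $\nu_1$ be the laws of $J-L$ conditioned on being even and odd, respectively.

The identity $\sum_j(-1)^j\binom{L+1}{j}j^r=0$ for $0\le r\le L$ shows that these laws share their first $L$ moments. Also, $\nu_0$ is supported in $[-L,0]$, whereas $\nu_1(\{1\})=2^{-L}$.

Set $\alpha=2^{L+2}/M$, and define a prior $\Pi_0$ as follows.

1. Give $e$ mean $1$. Give each edge $u_ip_i$ mean $\alpha\theta$, with an independent $\theta\sim\nu_0$. Give all other edges mean $0$.
2. Add to every mean an independent perturbation, uniform on $[0,1/(4K)]$.

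The *value* of a chain is its largest weight in the on state, ignoring the perturbations. Under $\Pi_0$, every chain has value $0$. The perturbations add at most $1/4$ to any matching, and they make the best matching unique almost surely.

### 3.3 The gap

**Theorem 1 (Gap).** Assume NP ≠ RP. Fix a rational $\epsilon\in(0,1)$, and let $\delta=\delta(K)\le0.1$ be a rational computable in time $\mathrm{poly}(K)$. Consider $S=\{e\}$ and perfect matchings of planar bipartite graphs of maximum degree 3. For every efficient $\delta$-PAC algorithm $\mathcal A$, there are instances with $K$ arbitrarily large such that:

1. $\|\mu\|_\infty\le2$, $\Delta\in[3/4,5/4]$ and $\Delta_{\min}\ge K^{-3}$;
2. $T^\star(\mu)\le K^\epsilon$, and one fixed $\delta$-PAC algorithm with exponential-time preprocessing has $\mathbb E_\mu[\tau]\le K^\epsilon\ln\delta^{-1}$;
3. the algorithm $\mathcal A$ has
$$\mathbb E_\mu[\tau]\ \ge\ \tfrac1{20}\,K^{-\epsilon}\big(K^2+K\ln\delta^{-1}\big).$$

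This remains true if $\mathcal A$ observes all $K$ arms in every round.

*Proof.* Constants may depend on $\epsilon$, and $o(1)$ refers to $K\to\infty$.

**(Step 1) Property 1 holds with probability $1-o(1)$ under $\Pi_0$.** By (P1), the best matching contains $e$ and $\Delta\in[3/4,5/4]$. The bound on $\|\mu\|_\infty$ holds for large $K$.

For $\Delta_{\min}$, we use the isolation argument [MVV87]. Fix an edge and condition on all other means. The best weights with and without this edge are within $K^{-3}$ of each other with probability at most $2K^{-3}\cdot4K$. Summing over edges gives $\Pi_0(\Delta_{\min}<K^{-3})\le8/K$.

**(Step 2) Property 2 holds if $\varphi$ is unsatisfiable.** Call a set $B\ni e$ *decisive* if every action omitting $e$ agrees outside $B$ with some action containing $e$. For a decisive $B$ and any $\lambda\in\mathbb R^K$,

$$\psi(\lambda):=\lambda_e-\sum_{k\in B\setminus\{e\}}|\lambda_k|>0\quad\Longrightarrow\quad\text{every best action contains }e.\tag{4}$$

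The unrestricted algorithm finds a smallest decisive set by exhaustive search. It then alternates rounds between two procedures and stops when either one does. The first is the baseline of Proposition 1 at confidence $\delta/2$.

The second works in stages $j\ge1$. Stage $j$ uses $O(|B|^3(j+\ln(|B|/\delta)))$ fresh pulls to estimate $\mu|_B$ within $1/5$ in $\ell_1$, with failure probability at most $\delta2^{-j-1}$. It answers "$e$ is in the best action" if $\psi(\hat\mu)>1/5$. By (4), the combined algorithm is $\delta$-PAC on all instances.

By (P2), the non-soft edges of $G_0$ form a decisive set, so $|B|\le N$. For $\mu$ drawn from $\Pi_0$ and $K$ large,

$$\psi(\mu)\ge1-\tfrac14-N\alpha L\ge\tfrac12.$$

Every accurate stage therefore stops. Hence $\mathbb E_\mu[\tau]=O(N^3\ln(N/\delta))$, which is at most $K^\epsilon\ln\delta^{-1}$ for large $K$.

By (4), every alternative is at $\ell_1$-distance at least $1/2$ from $\mu$ on $B$. An allocation giving each arm of $B$ weight at least $1/N$ then shows that $T^\star(\mu)\le8N^2\le K^\epsilon$.

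**(Step 3) No algorithm is fast if $\varphi$ is satisfiable.** Put $n_0=K^{-\epsilon}\max\{K^2,K\ln\delta^{-1}\}$, and compute an integer $n\in[n_0,2n_0]$. Let $\mathcal E$ be the event that $\mathcal A$ stops within $n$ rounds and answers that $e$ is in the best action. We claim that, for large $K$,

$$\mathbb P_{\Pi_0}[\mathcal E]\le1/3.\tag{5}$$

We may give $\mathcal A$ all $n$ samples of every arm in advance.

Call a chain *marked* if it replaces a soft edge of the matching $x^\circ$ from (P3). Suppose that every marked chain has value at least $2$, and the other chains have value $0$. A matching containing $e$ gains $1$ from $e$, but turns off a marked chain. Before perturbations, it is therefore at least $1$ lighter than the best extension of $x^\circ$. So the best matching omits $e$.

*Case $\ln\delta^{-1}\le K$.* Define $\Pi_1$ like $\Pi_0$, but use $\nu_1$ on the marked chains. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ every marked chain has at least $2^{-L-1}M$ indices with $\theta=1$. Its value is then at least $2$. Since $\mathcal A$ is $\delta$-PAC, $\mathbb P_{\Pi_1}[\mathcal E]\le\delta+o(1)$.

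Under each prior, the data of different arms are independent, and each arm's sample mean is sufficient. Let $Z$ be standard Gaussian, and expand the Gaussian density to order $L$. The matching moments cancel these terms. The integral remainder shows that the laws of $\alpha\sqrt n\,\theta+Z$ under $\nu_0$ and $\nu_1$ are within $O((\alpha\sqrt n)^{L+1})$ in total variation. Adding the uniform perturbation cannot increase this distance.

By (3), $\alpha\sqrt n=O(K^{-3\epsilon/10})$. Summing over the arms, the two laws of the data are within $O(K\cdot K^{-2})$. This proves (5) in this case.

*Case $\ln\delta^{-1}>K$.* Given $\mu$ drawn from $\Pi_0$, obtain $\lambda$ by adding $2/M$ to the edges $u_iv_i$, $1\le i\le M$, of each marked chain. These chains now have value at least $2$. Almost surely, $\lambda$ has a unique best matching, and this matching omits $e$. Thus $\mathbb P_\lambda[\mathcal E]\le\delta$.

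The KL divergence between the data under $\mu$ and under $\lambda$ is at most

$$n\cdot NM\cdot\frac{2}{M^2}\le\frac{16nN^2}{K}=o(\ln\delta^{-1}).$$

Data processing and the inequality $\mathrm{kl}(p,q)\ge p\ln(1/q)-\ln2$ give $\mathbb P_\mu[\mathcal E]\le\ln2/\ln10+o(1)$. Averaging over $\mu$ proves (5).

**(Step 4) Deciding satisfiability.** Suppose the theorem fails for $\mathcal A$. Then $\mathcal A$ has $\mathbb E_\mu[\tau]\le n_0/10$ on every sufficiently large instance with properties 1 and 2. Since $\ln\delta^{-1}$ is polynomially bounded, its expected running time on these instances is at most some polynomial $P(K)$.

Given $\varphi$, build $G$, draw $\mu$ from $\Pi_0$, and simulate $\mathcal A$ for $10P(K)$ steps. Declare $\varphi$ unsatisfiable if $\mathcal E$ occurs during the simulation. Drawing from $\Pi_0$ requires no knowledge of a satisfying assignment.

If $\varphi$ is unsatisfiable, Steps 1 and 2 and Markov's inequality show that we declare this with probability at least

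$$1-0.1-0.1-\delta-o(1)\ge2/3.$$

If $\varphi$ is satisfiable, the probability is at most $1/3+o(1)$ by (5). Hence NP ⊆ BPP, which implies NP = RP. ∎

## 4 Our MCP algorithms: thresholds and dynamic programming

An *MCP algorithm* takes a rational $\mu$ with $\Delta(\mu)>0$, a rational $\omega\in(0,1]^K$, and $\eta>0$. It returns $\lambda\in\mathrm{Alt}(a(\mu))$ with

$$\|\lambda-\mu\|_\omega^2\le d_\omega(\mu)^2+\eta.$$

Its running time must be polynomial in the input length, $\|\mu\|_\infty$, $\eta^{-1}$ and $\omega_{\min}^{-1}$, where $\omega_{\min}=\min_k\omega_k$.

**Theorem 2 (MCP).** An MCP algorithm exists for:

- (a) $m$-sets, with any $S$;
- (b) spanning trees, with any $S$;
- (c) perfect matchings of graphs of treewidth at most a fixed $w$, with any $S$;
- (d) perfect matchings of bipartite graphs, with $S=[K]$.

*Proof.* The proof of Lemma 1 gives $d_\omega\le\Delta\le K\|\mu\|_\infty$. So an MCP lies in the box $\|\lambda-\mu\|_\infty\le\Delta/\sqrt{\omega_{\min}}$. It suffices to find an alternative at distance at most $d_\omega+2K\zeta$, for a small enough inverse-polynomial $\zeta$.

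The set $\mathrm{Alt}(a)$ is the union, over $e\in S$, of

$$A_e=\{\lambda:\text{some best action under }\lambda\text{ has }x_e\ne a_e\}.$$

In (a)–(c), we treat each $A_e$ separately and skip arms that are constant on $\mathcal X$.

**(a)** Fix $\lambda_e=z$. Making $\lambda_k\le z$ costs $\omega_k(\mu_k-z)_+^2$. Making $\lambda_k\ge z$ costs $\omega_k(z-\mu_k)_+^2$.

Some best $m$-set contains $e$ exactly when at least $K-m$ other arms have means at most $z$. Some best $m$-set omits $e$ exactly when at least $m$ other arms have means at least $z$. Sorting finds the cheapest arms to move.

We try all $z\in\zeta\mathbb Z$ in the relevant range. Rounding the optimal $z$ while keeping the same set of arms changes each coordinate by at most $\zeta$.

**(b)** Let $e=uv$ and $\lambda_e=z$. Some best tree contains $e$ exactly when some $u$–$v$ cut of $G-e$ has all weights at most $z$. Some best tree omits $e$ exactly when some $u$–$v$ path of $G-e$ has all weights at least $z$. With the costs from (a), these are a minimum cut problem and a shortest path problem. We use the same grid for $z$.

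**(c)** Round a closest point of $A_e$ to $\zeta\mathbb Z^K$. Then move coordinate $e$ by $K\zeta$ in favor of $x_e\ne a_e$. The result lies in $A_e$ and has moved by at most $2K\zeta$. So it suffices to optimize over grid points in a box of polynomial size.

Take a nice tree decomposition with an empty root bag, in which each edge is introduced exactly once [CFK+15, Chapter 7]. At each node, the weights of the edges introduced in its subtree determine a *table*. The table has an entry for each subset $U$ of the bag and each value of $x_e$. This entry is the largest weight of a matching of those edges that covers exactly $U$ and the forgotten vertices, or $-\infty$ if none exists.

A table has at most $2^{w+2}$ entries, each with polynomially many possible values. For fixed $w$, there are therefore polynomially many tables. A node's table is determined by its children's tables and by the weight of the edge it introduces, if any.

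For each table, we compute bottom-up the least cost $\sum\omega_k(\lambda_k-\mu_k)^2$ of weights producing it. Costs add at join nodes because the two edge sets are disjoint. At the root, we take the cheapest table whose entry for $x_e\ne a_e$ is at least its entry for $x_e=a_e$.

**(d)** Direct the edges of $i^\star(\mu)$ from right to left, with lengths $\mu_k$. Direct the other edges from left to right, with lengths $-\mu_k$. Directed cycles are alternating cycles, and each has length $\ell(C)>0$. The alternatives are exactly the parameters that give some cycle nonpositive length. Hence

$$d_\omega^2=\min_C\frac{\ell(C)^2}{V(C)},\qquad V(C)=\sum_{k\in C}\omega_k^{-1}.$$

Round all lengths up to multiples of $\zeta$. This increases $\ell(C)/\sqrt{V(C)}$ by at most $K\zeta$. For each rounded total length, dynamic programming finds a closed walk of at most $K$ arcs with the largest $V$.

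Take the walk with the smallest ratio and split it into cycles. Since $(\sum_i\ell_i)^2\ge\sum_i\ell_i^2$, one of these cycles has no larger ratio. Return the $\|\cdot\|_\omega$-projection of $\mu$ onto that cycle's half-space. ∎

## 5 Our learner: statistical optimality from an MCP algorithm

The learner follows the explore-then-verify scheme of [Kar16, CGL+17]. It computes allocations by playing a no-regret algorithm against MCP responses, as in [DKM19]. In the design and proofs, we take $\epsilon\le0.1$ and rescale it at the end.

### 5.1 Computing an allocation

We use online conditional gradient [HK12], in the deterministic form of [Haz16, Chapter 7]. It makes one linear maximization per step and maintains explicit convex combinations of actions. For any linear gains with Euclidean norm at most $\Gamma$, its regret on $\Sigma$ after $T$ steps is $O(\Gamma\sqrt K\,T^{3/4})$.

**Lemma 3 (Plan).** Suppose an MCP algorithm exists, and let $\Delta(\mu)>0$. In time polynomial in the input length, $\|\mu\|_\infty$, $\Delta^{-1}$ and $\epsilon^{-1}$, one can compute a number $d$ and a positive allocation $\omega=\sum_xw_xx$, supported on $\mathrm{poly}(K,\epsilon^{-1})$ actions, such that

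$$(1-3\epsilon)\,d^\star(\mu)^2\le d^2\le d_\omega(\mu)^2.$$

*Proof.* Put $\eta=\epsilon\Delta^2/K^2$, so that $\eta\le\epsilon(d^\star)^2$. When the online algorithm plays $\omega_t$, call the MCP algorithm at $\tilde\omega_t=(1-\epsilon)\omega_t+\epsilon\omega^0$. If it returns $\lambda_t$, use the gain vector $g_t=((\lambda_{t,k}-\mu_k)^2)_k$.

We have $\langle g_t,\tilde\omega_t\rangle\le\Delta^2+\eta$, so $\|g_t\|_1\le2K\Delta^2/\epsilon$. After $\mathrm{poly}(K,\epsilon^{-1})$ steps, the average regret is at most $\eta$. Also, $\langle g_t,\omega\rangle\ge d_\omega^2$ for all $t$ and $\omega$. Hence some step has $\langle g_t,\omega_t\rangle\ge(d^\star)^2-\eta$.

Choose the step maximizing $\langle g_t,\tilde\omega_t\rangle$. Return $\omega=\tilde\omega_t$ and $d^2=\langle g_t,\tilde\omega_t\rangle-\eta$. Both inequalities follow. ∎

### 5.2 The algorithm and its guarantee

**Algorithm 1.** For attempts $i=1,2,\dots$, set $r=\sqrt{2\ln(2^i/\delta)}+\sqrt K/\epsilon^2$ and do the following with fresh samples.

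1. **(Explore)** For $j=1,2,\dots$, pull $\mathcal X_0$ often enough to obtain a fresh estimate $\tilde\mu$ with
$$\mathbb P\Big[\|\tilde\mu-\mu\|_1>\frac{\epsilon2^{-j}}{3K}\Big]\le\frac{\epsilon2^{-3j^2}}{r^2}.$$
Exit at the first stage $j=J$ with $\Delta(\tilde\mu)\ge2^{-j}$.
2. **(Plan)** Apply Lemma 3 to $\tilde\mu$, and set $n=((1+2\epsilon)r/d)^2$.
3. **(Verify)** Pull each action $x$ in the support $\lceil nw_x\rceil$ times, obtaining $\hat\mu$. If $\sqrt n\,\|\hat\mu-\tilde\mu\|_\omega\le2\epsilon r$, output $a(\tilde\mu)$.

**Theorem 3 (Optimality).** If an MCP algorithm exists, then Algorithm 1, run with a small constant multiple of $\epsilon$, is $\delta$-PAC and satisfies (2). Its expected running time is polynomial in $K$, $\ln\delta^{-1}$, $\|\mu\|_\infty$, $\Delta^{-1}$ and $\epsilon^{-1}$. In particular, the gap closes in the four cases of Theorem 2.

*Proof.* Verification samples arm $k$ at least $n\omega_k$ times. Conditionally on the plan, we therefore have $\sqrt n\,\|\hat\mu-\mu\|_\omega\le\|Z\|_2$ for a standard Gaussian vector $Z\in\mathbb R^K$.

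**(Step 1) Correctness.** If $a(\tilde\mu)$ is wrong, then $\mu\in\mathrm{Alt}(a(\tilde\mu))$, so $\sqrt n\,\|\mu-\tilde\mu\|_\omega\ge(1+2\epsilon)r$. Acceptance then requires $\|Z\|_2\ge r$. By Gaussian concentration, this has probability at most $\delta2^{-i}$. Summing over attempts gives $\delta$.

**(Step 2) An attempt usually stops.** Lemmas 1 and 3 give $\sqrt n\le2rK2^J$. Let $\mathcal G$ be the event $\|\tilde\mu-\mu\|_1\le\epsilon2^{-J}/(3K)$. It has probability at least $1-\epsilon$.

On $\mathcal G$, we have $\sqrt n\,\|\tilde\mu-\mu\|_\omega\le\epsilon r$. Markov's inequality gives $\mathbb P[\|Z\|_2>\epsilon r]\le\epsilon^2$. So each attempt stops with probability at least $1-2\epsilon$.

**(Step 3) The cost of an attempt.** On $\mathcal G$, Lemma 1 shows that $\mu$ and $\tilde\mu$ have the same answer, and that

$$d^\star(\mu)\le d^\star(\tilde\mu)+\|\mu-\tilde\mu\|_1\le(1+\epsilon)\,d^\star(\tilde\mu).$$

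Thus $n\le(1+O(\epsilon))T^\star(\mu)r^2/2$ on $\mathcal G$, where $r^2/2\le(1+\epsilon)\ln(2^i/\delta)+K/\epsilon^5$. Outside $\mathcal G$,

$$\mathbb E[n\,\mathbf 1_{\mathcal G^c}]\le\sum_j4r^2K^24^j\cdot\frac{\epsilon2^{-3j^2}}{r^2}=O(K^2).$$

Rounding the pull counts adds $\mathrm{poly}(K,\epsilon^{-1})$ rounds.

Exploration stage $j$ uses $O(K^54^j\epsilon^{-2}(j^2+\ln(Kr/\epsilon)))$ pulls. Once $2^{-j}\le\Delta/2$, an accurate estimate causes an exit, so $\mathbb P[J>j]\le2^{-3j^2}$. Every fixed moment of $2^J$ is therefore polynomially bounded in $\Delta^{-1}$.

**(Step 4) Summing over attempts.** Attempt $i$ is reached with probability at most $(2\epsilon)^{i-1}$, independently of its own cost. Write $\ell=\ln\delta^{-1}$. Using $T^\star\le2K^2/\Delta^2$ and $\ln\ell\le\sqrt\ell$, we get

$$\mathbb E_\mu[\tau]\le(1+O(\epsilon))T^\star\ell+Q\sqrt\ell,\qquad Q=\mathrm{poly}(K,\Delta^{-1},\epsilon^{-1}).$$

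Now $Q\sqrt\ell\le\epsilon T^\star\ell+Q^2/(\epsilon T^\star)$ and $1/T^\star\le K^2\|\mu\|_\infty^2$. This proves (2).

An attempt takes time polynomial in $K$, $r$, $2^J$, $\|\tilde\mu\|_\infty$ and $\epsilon^{-1}$. The exploration errors are Gaussian with geometrically decreasing variances, so every fixed moment of $\|\tilde\mu\|_\infty$ is polynomially bounded. Together with Step 3, this bounds the expected running time. ∎

Letting $\epsilon$ tend to zero slowly enough with $\delta$ gives $\limsup_{\delta\to0}\mathbb E_\mu[\tau]/\ln\delta^{-1}\le T^\star(\mu)$, which matches (1) exactly.

**Corollary 1 (Dichotomy).** Let $\mathcal C$ be a minor-closed class of graphs, and let the actions be the perfect matchings of a graph in $\mathcal C$.

1. If $\mathcal C$ omits some planar graph, the gap closes for every target set $S$.
2. Otherwise, unless NP = RP, there is no $\epsilon>0$ for which an efficient $\delta$-PAC algorithm guarantees
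$$\mathbb E_\mu[\tau]\le K^{1-\epsilon}\,T^\star(\mu)\ln\delta^{-1}+\mathrm{poly}(K,\|\mu\|_\infty,\Delta_{\min}^{-1})$$
for all instances and all $\delta\le0.1$, even when $|S|=1$.

*Proof.* A minor-closed class that omits a planar graph has bounded treewidth [RS86]. The first claim then follows from Theorems 2(c) and 3.

For the second, we may take $\epsilon\in(0,1)$ rational. Apply Theorem 1 with $\epsilon/3$ and $\delta=2^{-K^c}$, for a large integer $c$. On its instances, the claimed guarantee is $O(K^{1-2\epsilon/3}\ln\delta^{-1})$. The algorithm needs $\Omega(K^{1-\epsilon/3}\ln\delta^{-1})$ rounds, a contradiction. ∎

## 6 Conclusion and open questions

Asking for one edge of the best matching can make a Gaussian semi-bandit almost as easy as a two-armed bandit. Unless NP = RP, an efficient learner can miss essentially all of this saving, even on planar graphs and even when it observes every arm. For $m$-sets, spanning trees and perfect matchings of bounded treewidth, the saving can be obtained in polynomial time, with the optimal leading constant.

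Three questions remain.

- How large is the gap for identifying the first edge of the best path in an acyclic network? Our reduction uses many disjoint cycles at once, so it does not apply to a single path.
- For which matroids, beyond uniform and graphic ones, does the gap close?
- Does the same dichotomy hold for Bernoulli rewards?
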